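# ELIMINATING THE LAST LAYER ON MINI-BATCHES CAN SQUARE THE NUMBER OF ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove a lower bound for training algorithms that eliminate the last layer of a network by refitting it from scratch on each mini-batch. The example is a two-class Gaussian problem with $d\times d$ inputs and fresh mini-batches of size $2\le m\le cd$. Representations are judged by the test loss of the best affine predictor on top of them. Stochastic gradient descent on a one-filter convolutional network learns a good representation in $O((d/m)\log d)$ iterations. Any optimizer that reads $s$ bits of each mini-batch reduced objective needs $\Omega(d^3/(m^2(s+d\log d)))$ iterations, for any architecture with at most $cd^2$ output features. With $O(d)$ parameters and $O(\log d)$ bits per gradient coordinate, elimination therefore squares the number of iterations, up to logarithmic factors. The iteration of Roulet, Jones and Harchaoui attains this bound up to logarithmic factors.

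***Index Terms*—** variable elimination, stochastic gradient algorithms, lower bounds, Fisher information.

## 1. INTRODUCTION

Roulet, Jones and Harchaoui [1] train a feature representation by solving for the prediction map on each mini-batch and descending along the gradient of the resulting reduced objective. They prove convergence to a stationary point up to an error term due to subsampling. In their experiments the method usually needs fewer iterations than stochastic gradient descent (SGD), and it can be wrapped in Adam [2]. One may hope that a better analysis, a bias correction or a better wrapper would guarantee that elimination is never much slower than SGD.

We show that no such guarantee exists for the test loss. The reduced objective of a mini-batch does not change when the names of the two classes are swapped. An optimizer that sees only reduced objectives is thus never told which class of one mini-batch corresponds to which class of the next. This is one bit per iteration, and we give a problem on which losing it squares the training time, up to logarithmic factors, at equal network size and precision. The optimizer may use unlimited memory and computation. We assume that gradients have finite precision and that mini-batches are fresh or drawn from a polynomially large dataset.

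**Related work.** Variable elimination is classical for separable least squares [3]. Galashov et al. [4] observe that a last layer refitted on small batches overfits them, and they tie it to its previous value by a proximal term. A similar term is used in the implementation of [1]. Our bound concerns methods without such a tie, including the iteration analyzed in [1].

We reduce a mini-batch to its label-weighted mean, observed up to sign. A similar reduction for blocks of samples sharing a sign appears in [5]. What remains is the low-rank Gaussian mixture of Lyu and Xia [6]. In our notation, they show that $O(d^2/m^2)$ samples suffice for a spectral method, and they give a matching lower bound for polynomial-time tests that is conditional on the low-degree conjecture. We obtain this threshold for estimation unconditionally, up to a logarithm, when each sample is summarized by $O(d\log d)$ bits.

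The closest unconditional bounds we know are those of Dudeja and Hsu [7]. For a rank-one matrix mean of constant strength, they show that the number of samples times the memory of a one-pass algorithm must be of order about $d^2$. SGD meets this bound, so it cannot separate the two algorithms. Their bounds for Gaussian mixtures require a signal that vanishes with $d$. The preprint [8] proves memory lower bounds for testing a vector-valued two-component mixture of constant separation. Our bound is of order $d^3/m^2$, and it allows the squared signal strength $m$ of one sample to be as large as $cd$.

The proof borrows several ideas: the Fisher information of quantized samples [9], its comparison with mutual information [10], stopping a learner whose posterior concentrates [11], and the blowing-up method [12]. The upper bounds follow the usual second-moment analysis of streaming power iterations [13]. The main new step is a bound on all moments of the Fisher information of a sign-invariant message (Lemmas A.3 and A.4).

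**Problem.** Let $\omega=(u,v)$ be a pair of unit vectors in $\mathbb R^d$. An example consists of a uniform label $y\in\{-1,1\}$ and an input

$$x=y\,uv^\top+g\in\mathbb R^{d\times d},$$

where $g$ is independent of $y$ and has independent standard Gaussian entries. We measure a representation $\phi:\mathbb R^{d\times d}\to\mathbb R^D$ by its reduced test loss

$$R_\omega(\phi)=\inf_{w,b}\ \tfrac12\,\mathbb E\,(w^\top\phi(x)+b-y)^2 .$$

A useless representation has $R_\omega=1/2$. If the rows of $x$ are viewed as patches, then $\phi(x,\theta)=x\theta$ is a linear convolutional layer with one filter $\theta\in\mathbb R^d$. Since $x\theta$ is $y\langle\theta,v\rangle u$ plus isotropic noise of variance $|\theta|^2$,

$$R_\omega(\phi(\cdot,\theta))=\frac1{2+2\cos^2\angle(\theta,v)},\tag{1}$$

and the best filter has loss $1/4$.

For any network $\phi(\cdot,\theta)$ and a mini-batch $S=(x_i,y_i)_{i=1}^m$, the algorithm of [1] uses

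$$f_S(\theta)=\min_{w,b}\frac1{2m}\sum_{i=1}^m(w^\top\phi(x_i,\theta)+b-y_i)^2+\frac\lambda2|w|^2+\frac\mu2|\theta|^2,$$

$$\theta_{t+1}=\theta_t-\tau\nabla f_{S_t}(\theta_t).\tag{2}$$

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ denote positive universal constants, and $d$ is always larger than a universal constant.

## 2. LEAST-SQUARES OBJECTIVES

**Gradient invariance.** Let $\bar S$ be the mini-batch $S$ with every label negated. The substitution $(w,b)\mapsto(-w,-b)$ shows that $f_{\bar S}=f_S$. The same holds for one-hot labels, by exchanging two columns of the classifier. This is the only property of elimination that the lower bound uses.

**Definition 2.1.** *A swap-invariant method with $s$ bits proceeds as follows. At iteration $t$ it chooses, from a random seed and its earlier observations, a map $q_t$ from mini-batches to $\{0,1\}^s$ such that $q_t(\bar S)=q_t(S)$ for all $S$. It then observes $M_t=q_t(S_t)$, where $S_t$ consists of $m$ fresh examples. After $T$ iterations it outputs a representation $\hat\phi$. All maps are measurable.*

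Iteration (2) on a network with $p$ parameters, with gradients stored on $B$ bits per coordinate, is such a method with $s=pB$. So is any wrapper around these gradients, such as momentum or Adam. The architecture, step size and penalties may change adaptively. The definition also covers bias corrections that combine the reduced objectives of subsets of the current mini-batch.

**Information estimate.** Let $\pi$ be the uniform law of $\omega$, and let $\mathcal I(\omega)$ be the trace of the Fisher information about $\omega$ in one swap-invariant $s$-bit message. For $m\le cd$ and all $q\ge1$, we prove that

$$\frac1d\,\|\mathcal I\|_{L^q(\pi)}\le C\Big(\frac md\Big)^2\Big(\frac sd+q\Big)^2.\tag{3}$$

The square on $m/d$ comes from the invariance. The probability of each message is an even function of $u$, so its gradient has mean zero on the sphere and is controlled by its Hessian. Large values of $q$ let us transfer the estimate from $\pi$ to the posterior of an adaptive method.

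**Convergence analysis.** Accumulating (3) over the iterations gives the main result.

**Theorem 2.2.** *Let $1\le m\le cd$ and $\omega\sim\pi$. Every swap-invariant method with $s$ bits and $T$ iterations whose output has $D\le cd^2$ features satisfies*

$$\mathbb P\big(R_\omega(\hat\phi)\le0.49\big)\le C\,\frac{Tm^2(s+d\log d)}{d^3}+\frac C{\log d}.$$

*In particular, reaching loss $0.49$ with probability $1/2$ for every $\omega$ requires*

$$T\ge\frac{c\,d^3}{m^2(s+d\log d)}.\tag{4}$$

*For a method with unrestricted access to the $mT$ examples and $D\le cd^2$, the same probability is at most $C(mT+1)/d$.*

A bound on $D$ is needed because the identity map, with $d^2$ features, has loss $1/4$ without training.

In [1], mini-batches are independent uniform subsets of a dataset of size $n$. If the dataset is i.i.d., then the mini-batches are disjoint, and hence fresh, except with probability at most $(mT)^2/n$. Thus (4) also holds for that sampling scheme when $n\ge d^5$. There is no conflict with the guarantee of [1], which concerns the norm of the gradient.

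**Computational complexity.** When $s\ge d\log d$, inequality (4) reads $Ts\ge cd^3/m^2$. The total number of gradient bits therefore stays at least of order $d^3/m^2$ for every number of parameters and every precision. Section 4 shows that SGD needs only $O(d^2\log^2d/m)$ bits.

The proof also applies to $T$ unlabeled samples from the mixture $\frac12\mathcal N(\sqrt m\,uv^\top,I)+\frac12\mathcal N(-\sqrt m\,uv^\top,I)$ of [6], with $m\le cd$. A one-pass algorithm with $s$ bits of memory that finds $\hat v$ with $\cos^2\angle(\hat v,v)\ge1/2$, with probability $1/2$ for every $\omega$, must satisfy (4).

## 3. BEYOND LEAST-SQUARES OBJECTIVES

The identity $f_{\bar S}=f_S$ holds for every training loss with $\ell(-a,-y)=\ell(a,y)$ and every penalty that is even in $w$. Theorem 2.2 therefore covers elimination under the logistic and hinge losses. For smooth losses it also covers inexact elimination by gradient or Newton steps started at $(w,b)=0$, since swapping the labels only negates the inner iterates.

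The theorem does not cover inner problems that refer to the previous classifier. Examples are the proximal terms of [1, 4] and the quadratic approximation around the current predictions that [1] uses for non-squared losses. These devices break the symmetry. On our problem, some way of breaking it is necessary to compete with SGD at equal size and precision.

One non-invariant bit per iteration is enough. For any $s$-bit map $q$, the unordered pair $\{q(S),q(\bar S)\}$ is a swap-invariant message of $2s$ bits, and one further bit identifies $q(S)$. Finite-precision SGD can be run in this way.

## 4. COMPARISON ON A CONVOLUTIONAL NETWORK

We now train the one-filter network with both algorithms, from small random initializations.

**Theorem 4.1.** *Let $2\le m\le d$ and $\phi(x,\theta)=x\theta$. Fix any $\omega$ and use fresh mini-batches. For suitable universal constants $c',c''>0$, each algorithm below satisfies $R_\omega(\phi(\cdot,\theta_T))\le0.26$ with probability at least $0.95$, at an iteration $T$ that depends only on $d$ and $m$.*

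*(i) SGD on $(w,\theta,b)$ for the squared loss, with $\lambda=\mu=0$, step size $c'm/d$, $b_0=0$, and $(w_0,\theta_0)$ uniform on the sphere of radius $d^{-10}$. Here $T\le C(d/m)\log d$.*

*(ii) Iteration (2) with any $\lambda>0$, $\mu=d(m-1)/(\lambda m^2)$, $\tau=c''\lambda m^2/d^2$, and $\theta_0$ uniform on the sphere of radius $\sqrt\lambda\,d^{-12}$. Here $T\le C(d/m)^2\log d$.*

*Both statements remain true with gradients encoded on $O(\log d)$ bits per coordinate.*

Both runs are evaluated by $R_\omega$, that is, after refitting the prediction map without a penalty. For $2\le m\le cd$, $D\le cd^2$ and $s=Cd\log d$, the two theorems give the following numbers of iterations.

| Methods | Necessary | Sufficient |
|---|---|---|
| All | $c\,d/m$ | $C(d/m)\log d$, by SGD |
| Swap-invariant | $c\,(d/m)^2/\log d$ | $C(d/m)^2\log d$, by iteration (2) |

On this problem and at this number of bits, no swap-invariant method improves on the plain iteration of [1] by more than a factor $O(\log^2d)$. The gap to SGD is polynomial whenever $m\le d^{1-\delta}$ for a fixed $\delta>0$. It closes, up to logarithms, when $m$ is of order $d$.

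## 5. CONCLUSION

Refitting the prediction map from scratch discards the correspondence between classes across mini-batches. With fresh mini-batches and finite precision, this can square the time needed to learn a representation, whichever optimizer uses the reduced gradients. Two questions remain open. We do not know whether (4) is tight when $s$ is much larger than $d\log d$. We also do not treat many passes over a small dataset, where a wrapper could use repeated examples to match the classes.

## 6. REFERENCES

[1] V. Roulet, C. Jones, and Z. Harchaoui, "A representation-focused training algorithm for deep networks."

[2] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," in *ICLR*, 2015.

[3] A. Ruhe and P. Å. Wedin, "Algorithms for separable nonlinear least squares problems," *SIAM Review*, vol. 22, 1980.

[4] A. Galashov, N. Da Costa, L. Xu, P. Hennig, and A. Gretton, "Closed-form last layer optimization," arXiv:2510.04606.

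[5] Y. Zhang and N. Weinberger, "Mean estimation in high-dimensional binary Markov Gaussian mixture models," arXiv:2206.02455.

[6] Z. Lyu and D. Xia, "Optimal estimation and computational limit of low-rank Gaussian mixtures," arXiv:2201.09040.

[7] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526.

[8] "Memory-sample tradeoffs in high-dimensional statistics," arXiv:2612.42591.

[9] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, vol. 21, 2020.

[10] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, "A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors," in *ISIT*, 2019.

[11] R. Raz, "A time-space lower bound for a large class of learning problems," in *FOCS*, 2017.

[12] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 34, 1976.

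[13] P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, "Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm," in *COLT*, 2016.

[14] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[15] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Mathematical Research Letters*, vol. 1, 1994.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## A. PROOFS

We first state the standard facts that we use. The unit sphere of $\mathbb R^d$ and the product of two such spheres have Ricci curvature $d-2$. Let $\nu$ be a probability measure on either space with density proportional to $e^H$, where the Riemannian Hessian of $H$ is at most $d/4$. The Bakry–Émery criterion [14] then holds with curvature $d/2$. For Lipschitz $F$ it gives

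$$\operatorname{Var}_\nu F\le\frac2d\,\mathbb E_\nu|\nabla F|^2,\qquad \operatorname{Ent}_\nu(F^2)\le\frac4d\,\mathbb E_\nu|\nabla F|^2,\tag{5}$$

$$\nu(F\ge\mathbb E_\nu F+t)\le\exp\Big(-\frac{dt^2}{4\operatorname{Lip}(F)^2}\Big).\tag{6}$$

By [15], the second inequality in (5) implies, for $q\ge2$,

$$\|F\|_{L^q(\nu)}^2\le\|F\|_{L^2(\nu)}^2+\frac{2q}d\,\big\||\nabla F|\big\|_{L^q(\nu)}^2.\tag{7}$$

Throughout, $G$ is a standard Gaussian $d\times d$ matrix. Gaussian concentration [16] gives $\mathbb P(\|G\|>2\sqrt d+t)\le e^{-t^2/2}$. It also shows that the Frobenius distance from $G$ to a set of Gaussian measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$.

We use Fano's inequality in the following form. If an event $E$ has probability at most $e^{-a}$ under the product of the laws of $\omega$ and $Y$, then under their joint law

$$\mathbb P(E)\le\big(I(\omega;Y)+\log2\big)/a.\tag{8}$$

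Set $A=uv^\top$ and $X=\sqrt m\,A+G$. A *channel* $K(j\mid X)$ is a conditional law on a finite set of messages that does not depend on $\omega$. It is *even* if $K(j\mid -X)=K(j\mid X)$. We discard messages with $K(j\mid\cdot)=0$ almost everywhere. The remaining probabilities $P_j(\omega)=\mathbb E\,K(j\mid\sqrt m\,uv^\top+G)$ are positive and smooth in $(u,v)$. Until the end of the proof of Theorem 2.2, we assume $m\le d/240^2$.

**Lemma A.1.** *For every swap-invariant map $q$ there is an even channel $K$ such that $\mathbb P_\omega(q(S)=j)=P_j(\omega)$ for all $j$ and $\omega$.*

*Proof.* The matrices $y_ix_i-A$ are independent standard Gaussian matrices, independent of the labels. Hence $X=m^{-1/2}\sum_iy_ix_i$ has the law of $\sqrt m\,A+G$ and is independent of $\Upsilon=(y_i,\ y_ix_i-X/\sqrt m)_{i=1}^m$. The law of $\Upsilon$ is symmetric and does not depend on $\omega$. The pair $(X,\Upsilon)$ determines $S$, and swapping the labels negates both components. So $K(j\mid X)=\mathbb P_\Upsilon(q(X,\Upsilon)=j)$ is even. □

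The posterior of $\omega\sim\pi$ given $X$ is

$$d\pi_X=\mathcal Z(X)^{-1}\exp(\sqrt m\,u^\top Xv)\,d\pi .$$

The next lemma shows that it varies slowly on the set $\mathcal B=\{X:\|X\|\le10\sqrt d\}$. Put $\varepsilon=1/25600$.

**Lemma A.2.** *For $X,X'\in\mathcal B$ and $\Delta=X-X'$,*

$$\mathbb E_{\pi_{X'}}\Big(\frac{d\pi_X}{d\pi_{X'}}\Big)^2\le e^{\|\Delta\|_F^2/d},\qquad \mathbb E_{\pi_X}e^{4\varepsilon|\Delta v|^2}\le2e^{\|\Delta\|_F^2/d}.$$

*Proof.* Let $X_t=X+t\Delta$ for $|t|\le1$, so that $\|X_t\|\le30\sqrt d$. Along a geodesic with unit velocity $(\dot u,\dot v)$, the second derivative of $\sqrt m\,u^\top X_tv$ is

$$\sqrt m\,(2\dot u^\top X_t\dot v-u^\top X_tv)\le60\sqrt{md}\le d/4.$$

Thus (5) and (6) hold for $\pi_{X_t}$. This measure is invariant under $(u,v)\mapsto(-u,-v)$, so $u$ and $v$ are centered. Applying (5) to linear functions shows that $\mathbb E|\Delta v|^2$ and $\mathbb E|\Delta^\top u|^2$ are at most $2\|\Delta\|_F^2/d$. A second application gives $\operatorname{Var}(u^\top\Delta v)\le8\|\Delta\|_F^2/d^2$.

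The first expectation in the lemma equals $\mathcal Z(X+\Delta)\mathcal Z(X-\Delta)/\mathcal Z(X)^2$. Its logarithm is

$$m\int_{-1}^1(1-|t|)\operatorname{Var}_{\pi_{X_t}}(u^\top\Delta v)\,dt\le\frac{8m\|\Delta\|_F^2}{d^2}\le\frac{\|\Delta\|_F^2}d.$$

For the second claim, $F=|\Delta v|$ is $20\sqrt d$-Lipschitz. By (6), $\pi_X(F\ge\mathbb EF+t)\le e^{-t^2/1600}$, and integration gives $\mathbb E\exp((F-\mathbb EF)_+^2/3200)\le2$. We conclude with $F^2\le2(\mathbb EF)^2+2(F-\mathbb EF)_+^2$ and $(\mathbb EF)^2\le2\|\Delta\|_F^2/d$. □

Now draw $\omega\sim\pi$, then $X$, then $M\sim K(\cdot\mid X)$. Define

$$Z=Z(\omega,X)=Xv-\sqrt m\,u,\qquad B_j(\omega)=\mathbb E[ZZ^\top-I\mid\omega,M=j],\qquad\Gamma_j=1+\|B_j\|_F.$$

Given $\omega$, the vector $Z=Gv$ is standard Gaussian. A message of $\beta d$ bits could describe $Z$ accurately if the channel knew $v$. Since it does not, the message affects the second moments of $Z$ only as about $\beta$ bits would.

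**Lemma A.3.** *Let $\beta\ge1$. For every channel with at most $e^{\beta d}$ messages, $\mathbb E\exp(\varepsilon\|B_M(\omega)\|_F)\le e^{18\beta}$. Consequently $\|\Gamma_M(\omega)\|_{L^q}\le C(\beta+q)$ for all $q\ge1$.*

*Proof.* Let $U_j(\omega)=B_j/\|B_j\|_F$, with $U_j=0$ if $B_j=0$. Define

$$Q_j(\omega,X)=\langle U_j,ZZ^\top-I\rangle,\qquad \tilde Q_j(\omega,X)=Q_j(\omega,X)+|U_jZ|^2,$$

$$a_j(X)=\mathbb E_{\pi_X}e^{\varepsilon Q_j(\omega,X)},\qquad\tilde a_j(X)=\mathbb E_{\pi_X}e^{4\varepsilon\tilde Q_j(\omega,X)}.$$

We have $\mathbb E[Q_M\mid\omega,M]=\|B_M\|_F$, and $M$ is independent of $\omega$ given $X$. By Jensen's inequality,

$$\mathbb Ee^{\varepsilon\|B_M\|_F}\le\mathbb Ee^{\varepsilon Q_M}=\mathbb E\,a_M(X).$$

*Comparison of two inputs.* Let $X,X'\in\mathcal B$ and $\Delta=X-X'$. Since $Z(\omega,X)=Z(\omega,X')+\Delta v$ and $\|U_j\|\le1$,

$$Q_j(\omega,X)\le\tilde Q_j(\omega,X')+2|\Delta v|^2.$$

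Apply Cauchy–Schwarz once to separate the two terms, and once more to pass from $\pi_X$ to $\pi_{X'}$. With Lemma A.2 this gives

$$a_j(X)\le\big(\mathbb E_{\pi_X}e^{2\varepsilon\tilde Q_j(\omega,X')}\big)^{1/2}\big(\mathbb E_{\pi_X}e^{4\varepsilon|\Delta v|^2}\big)^{1/2}\le\sqrt2\,\tilde a_j(X')^{1/4}e^{\|\Delta\|_F^2/d}.\tag{9}$$

*Blowing up.* For a symmetric matrix $V$ with $\|V\|_F\le1/4$, diagonalization gives $\mathbb E\exp\langle V,ZZ^\top-I\rangle\le\exp(2\|V\|_F^2)$. Since $\tilde Q_j=\langle U_j+U_j^2,ZZ^\top-I\rangle+\operatorname{tr}U_j^2$, conditioning on $\omega$ shows that $\mathbb E\,\tilde a_j(X)\le2$. Also $\mathbb P(X\notin\mathcal B)\le e^{-24d}$. Hence the compact set

$$\mathcal G_j=\{X'\in\mathcal B:\tilde a_j(X')\le8\}$$

contains $X$ with probability at least $1/2$.

Because $\|X-G\|_F\le\sqrt d$, the $\sqrt d$-neighborhood of $\mathcal G_j$ has Gaussian measure at least $1/2$. Gaussian concentration with $t=2\sqrt{\beta d}$ then gives

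$$\mathbb P\big(\operatorname{dist}(X,\mathcal G_j)>4\sqrt{\beta d}\big)\le e^{-2\beta d}.$$

Let $E$ be the event that $X\in\mathcal B$ and that $X$ is within distance $4\sqrt{\beta d}$ of every $\mathcal G_j$. A union bound over the messages gives $\mathbb P(E^c)\le2e^{-d}$. On $E$, inequality (9) yields $a_j(X)\le3e^{16\beta}$ for all $j$.

*The exceptional event.* We always have $Q_M\le|Z|^2+\sqrt d$. By Cauchy–Schwarz,

$$\mathbb E[\mathbf 1_{E^c}e^{\varepsilon Q_M}]\le(2e^{-d})^{1/2}e^{\varepsilon\sqrt d}(1-4\varepsilon)^{-d/4}\le1.$$

The total is at most $3e^{16\beta}+1\le e^{18\beta}$. Markov's inequality gives $\mathbb P(\varepsilon\|B_M\|_F>18\beta+t)\le e^{-t}$, which implies the moment bound. □

Let $\mathcal I(\omega)=\sum_j|\nabla P_j(\omega)|^2/P_j(\omega)$, where the gradient is taken on the product of spheres. The next lemma proves (3). It is the only place where evenness is used.

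**Lemma A.4.** *Let $\beta\ge1$. For every even channel with at most $e^{\beta d}$ messages and every $q\ge1$,*

$$\|\mathcal I\|_{L^q(\pi)}\le Cm^2(\beta+q)^2/d.$$

*Moreover, if $0\le r\le e^\beta$ and $\int r\,d\pi\le1$, then $\int r\,\mathcal I\,d\pi\le Cm^2\beta^2/d$.*

*Proof.* Fix a unit vector $v$, and let $\nabla_u$ denote the Euclidean gradient in $u\in\mathbb R^d$. Put $\Psi_j=2\sqrt{P_j}$ and $\bar Z_j=\mathbb E[Z\mid\omega,M=j]$. Differentiating the Gaussian density gives $\nabla_uP_j=\sqrt m\,P_j\bar Z_j$ and $\nabla_u^2P_j=mP_jB_j$. Therefore

$$\nabla_u^2\Psi_j=m\sqrt{P_j}\,\big(B_j-\tfrac12\bar Z_j\bar Z_j^\top\big).$$

Define $F,\Lambda\ge0$ by

$$F^2=\sum_j|\nabla_u\Psi_j|^2=\sum_j\frac{|\nabla_uP_j|^2}{P_j},\qquad\Lambda^2=\sum_jP_j\Gamma_j^2\ge1.$$

Since $\bar Z_j\bar Z_j^\top\preceq I+B_j\preceq\Gamma_jI$, we have $|\bar Z_j|^2\le\Gamma_j$, and so

$$\sum_j\|\nabla_u^2\Psi_j\|_F^2\le\tfrac94m^2\Lambda^2.\tag{10}$$

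In a single direction the Hessian is smaller. The matrix $N_j=I+B_j-\frac12\bar Z_j\bar Z_j^\top$ satisfies $0\preceq N_j\preceq I+B_j$. For a unit vector $e$,

$$|(N_j-I)e|^2\le|N_je|^2+1\le\Gamma_j\,\mathbb E[\langle Z,e\rangle^2\mid\omega,M=j]+1.$$

We average over $j$ and use Cauchy–Schwarz with $\mathbb E[\langle Z,e\rangle^4\mid\omega]=3$. This gives $\sum_j|\nabla_u^2\Psi_j\,e|^2\le m^2(\sqrt3\Lambda+1)$. Hence the gradient of $F$ on the sphere satisfies, almost everywhere,

$$|\nabla F|^2\le3m^2\Lambda.\tag{11}$$

As the channel is even, $P_j(-u,v)=P_j(u,v)$. Every coordinate of $\nabla_u\Psi_j$ is therefore odd in $u$ and has mean zero on the sphere. Apply (5) to each coordinate and sum using (10). With norms taken over $u$ only, we obtain

$$\|F\|_{L^2}^2\le\frac{9m^2}{2d}\|\Lambda\|_{L^2}^2.$$

For $q\ge2$, inequalities (7) and (11) then give

$$\|F\|_{L^q}^2\le\frac{9m^2}{2d}\|\Lambda\|_{L^2}^2+\frac{6qm^2}d\|\Lambda\|_{L^{q/2}}\le\frac{6m^2}d\big(\|\Lambda\|_{L^q}+q\big)^2.$$

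Now integrate over $v$. By Jensen's inequality and Lemma A.3, $\|\Lambda\|_{L^q(\pi)}\le\|\Gamma_M\|_{L^q}\le C(\beta+q)$. Thus $\|F\|_{L^q(\pi)}\le Cm(\beta+q)/\sqrt d$. Transposing $X$ gives the same bound for the derivatives in $v$. Spherical gradients are projections of Euclidean ones, so the first claim follows by using these bounds with exponent $2q$.

For the second claim, Hölder's inequality gives $\int r\,\mathcal I\,d\pi\le(\int r\,\mathcal I^\beta d\pi)^{1/\beta}\le e\,\|\mathcal I\|_{L^\beta(\pi)}$. □

We next consider $T$ messages. Each is obtained from a fresh copy of $X$ through an even channel with at most $e^{\beta d}$ messages, chosen from the earlier messages. Let $p_t(\omega)$ be the posterior density with respect to $\pi$ given $M_1,\dots,M_t$.

To keep this density below $e^\beta$, we introduce a referee who knows $\omega$. After each round $t\le T$, if the record is still running, the referee stops it with probability

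$$h_t=\frac{p_t(\omega)}{p_t(\omega)+e^\beta}.$$

Let $N$ be the stopping round, with $N=\infty$ if there is none. The record is $Y=(N,M_1,\dots,M_{N\wedge T})$. The method itself runs for all $T$ rounds and does not see the referee.

**Lemma A.5.** *The record satisfies $I(\omega;Y)\le CTm^2\beta^2/d^2$.*

*Proof.* Let $\Xi_t=\nabla\log p_t(\omega)$, which is the score of the first $t$ messages. Given $\omega$, it is a martingale with $\Xi_0=0$. The conditional second moment of its $t$-th increment is the Fisher trace $\mathcal I_t(\omega)$ of the $t$-th channel. Hence

$$J:=\mathbb E|\Xi_{N\wedge T}|^2=\sum_{t=1}^T\mathbb E[\mathbf 1_{N\ge t}\,\mathcal I_t(\omega)].$$

Given $M_1,\dots,M_{t-1}$, the $t$-th term is $\int r\,\mathcal I_t\,d\pi$ with $r=p_{t-1}\prod_{i<t}(1-h_i)$. This function has integral at most one. It equals one if $t=1$, and otherwise it is at most $p_{t-1}(1-h_{t-1})\le e^\beta$. Lemma A.4 gives $J\le CTm^2\beta^2/d$.

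We must also count what the referee reveals. Since $\nabla\log h_t=(1-h_t)\Xi_t$ and $\nabla\log(1-h_t)=-h_t\Xi_t$, the score of $Y$ is

$$\sum_{t=1}^T\mathbf 1_{N\ge t}(\Xi_t-\Xi_{t-1})+\sum_{t=1}^T\mathbf 1_{N\ge t}(\mathbf 1_{N=t}-h_t)\,\Xi_t.$$

Given $\omega$, these $2T$ terms are martingale differences when messages and stopping decisions are revealed alternately. They are thus orthogonal. The first sum has second moment $J$. The second has second moment

$$\sum_t\mathbb E[\mathbf 1_{N\ge t}h_t(1-h_t)|\Xi_t|^2]\le\sum_t\mathbb E[\mathbf 1_{N=t}|\Xi_t|^2]\le J.$$

Finally, apply the logarithmic Sobolev inequality in (5) to the square root of $\omega\mapsto\mathbb P_\omega(Y=\mathsf y)$, for each possible record $\mathsf y$:

$$I(\omega;Y)=\sum_{\mathsf y}\operatorname{Ent}_\pi\mathbb P_\omega(\mathsf y)\le\frac1d\sum_{\mathsf y}\int\frac{|\nabla\mathbb P_\omega(\mathsf y)|^2}{\mathbb P_\omega(\mathsf y)}\,d\pi\le\frac{2J}d.\qquad□$$

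**Lemma A.6.** *If $\phi$ is a fixed measurable representation with $D+1\le d^2/1200$, then $\pi\{\omega:R_\omega(\phi)\le0.49\}\le e^{-d/6400}$.*

*Proof.* Let $\mathcal H$ be the $L^2$ space of the standard Gaussian measure on matrices. Relative to this measure, $x$ has density $e^{-1/2}\cosh\langle A,x\rangle\ge e^{-1/2}$. So any predictor $h=w^\top\phi+b$ of finite loss lies in $\mathcal H$. It satisfies $\mathbb E[yh(x)]=\langle h,O_A\rangle_{\mathcal H}$, where $O_A(x)=e^{-1/2}\sinh\langle A,x\rangle$.

Let $\Pi$ be the orthogonal projection onto the predictors that lie in $\mathcal H$. It has rank at most $D+1$ and does not depend on $\omega$. We have

$$\mathbb E(h-y)^2\ge1-2\langle h,O_A\rangle_{\mathcal H}+e^{-1/2}\|h\|_{\mathcal H}^2\ge1-e^{1/2}\|\Pi O_A\|_{\mathcal H}^2.$$

Thus $R_\omega(\phi)\le0.49$ forces $\|\Pi O_A\|_{\mathcal H}\ge0.1$.

For another parameter $A'=u'v'^\top$, put $t=\langle A,A'\rangle$. A Gaussian integral gives $\langle O_A,O_{A'}\rangle_{\mathcal H}=\sinh t$. Write $O_A=\langle A,\cdot\rangle+r_A$, so that $\langle r_A,r_{A'}\rangle_{\mathcal H}=\sinh t-t$.

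Under $\pi$, the second-moment operator of the linear part has norm $1/d^2$. That of $r_A$ has Hilbert–Schmidt norm

$$\big(\mathbb E(\sinh t-t)^2\big)^{1/2}\le(\mathbb Et^6)^{1/2}=\mathbb E\langle u,u'\rangle^6\le15/d^3,$$

where $A'$ is an independent copy of $A$. The second-moment operator of $O_A$ therefore has norm at most $2/d^2+30/d^3\le3/d^2$. It follows that $\mathbb E_\pi\|\Pi O_A\|_{\mathcal H}^2\le3(D+1)/d^2\le0.05^2$.

Finally, $\|O_A-O_{A'}\|_{\mathcal H}^2=2(\sinh1-\sinh t)\le\cosh(1)\|A-A'\|_F^2$. So $\omega\mapsto\|\Pi O_A\|_{\mathcal H}$ is $2$-Lipschitz, and (6) with deviation $0.05$ gives the claim. □

*Proof of Theorem 2.2.* Condition on the random seed, and call $R_\omega(\hat\phi)\le0.49$ success.

The law of one example has relative entropy $1/2$ with respect to the law with $A=0$. Hence $mT$ examples carry information at most $mT/2$ about $\omega$. By (8) and Lemma A.6, any method succeeds with probability at most $C(mT+1)/d$. This proves the last statement of the theorem.

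Set $\beta=s/d+4\log d$. If $\beta>d/3200$, the bound just proved is at most $CTm^2\beta/d^2+C/d$, as required. Assume now that $\beta\le d/3200$. By Lemma A.1 we are in the setting of Lemma A.5. Consider the event

$$E=\{N\le T,\ p_N(\omega)\ge e^{\beta/2}\}\ \cup\ \{N=\infty,\ R_\omega(\hat\phi)\le0.49\},$$

which is determined by $(\omega,Y)$. For each value of $Y$, the corresponding set of $\omega$ has $\pi$-measure at most $e^{-\beta/2}$. This follows from Markov's inequality if $N\le T$, and from Lemma A.6 if $N=\infty$. By (8) and Lemma A.5,

$$\mathbb P(E)\le CTm^2\beta/d^2+2/\beta.$$

Success outside $E$ requires a stop at a round where $p_t(\omega)<e^{\beta/2}$. At such a round $h_t\le e^{-\beta/2}\le d^{-2}$, so this has probability at most $T/d^2$. Adding the two bounds proves the first inequality, and (4) follows.

For the statement on mixtures in Section 2, take the successive memory states as messages. A sample is $\pm X$ with an independent uniform sign, so each state update is an even channel applied to $X$. By (1), an estimate with $\cos^2\angle(\hat v,v)\ge1/2$ gives a representation with $d$ features and loss at most $1/3$. □

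Both upper bounds rest on one lemma about noisy power iterations.

**Lemma A.7.** *There is a universal $c_0\in(0,1)$ with the following property. Let $H$ be a symmetric matrix of size $d$ or $2d$ with $He=e$ for a unit vector $e$, and with its other eigenvalues in $[-1,0]$. Let $V\ge1/d$, $0<\eta\le c_0/(Vd)$ and $T=\lceil4\log d/\eta\rceil\le d^3$. Let $z_0$ be uniform on a sphere centered at the origin, and let*

$$z_{t+1}=z_t+\eta(Hz_t+\xi_t+\rho_t).$$

*Assume that, given the past, $\xi_t$ is centered with covariance at most $V|z_t|^2I$, and that $|\rho_t|\le|z_t|/d^2$. Then, with probability at least $0.97$, we have $|z_T-ae|\le|a|/100$ for some $a\ne0$, and $\max_{t\le T}|z_t|\le d^7|z_0|$.*

*Proof.* Rescale so that $|z_0|=1$. For a small universal $\delta\in(0,1)$, the event $\alpha:=\langle z_0,e\rangle^2\ge\delta/d$ has probability at least $0.99$. Condition on such a $z_0$.

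Put $\gamma=1/(1+\eta)$, $\eta'=1-\gamma=\eta\gamma$, $L=\gamma(I+\eta H)$ and $\zeta_t=\gamma^tz_t$. The matrix $L$ fixes $e$ and has norm at most $\gamma$ on $e^\perp$. We have

$$\zeta_t-L^tz_0=\eta'\sum_{i<t}L^{t-1-i}\gamma^i(\xi_i+\rho_i).$$

The terms in $\xi_i$ are orthogonal, and $\|L^k\|_F^2\le1+2d\gamma^{2k}$. For the terms in $\rho_i$ we use Cauchy–Schwarz and $T/d^4\le V$. This gives

$$\mathcal E_t:=\mathbb E|\zeta_t-L^tz_0|^2\le4\eta'^2V\sum_{i<t}\big(1+d\gamma^{2(t-1-i)}\big)\,\mathbb E|\zeta_i|^2.$$

We show by induction that $\mathcal E_t\le10^{-7}(\alpha+\gamma^t)$ for $t\le T$. If this holds for $i<t$, then $\mathbb E|\zeta_i|^2\le4(\alpha+\gamma^i)$. Summing the geometric series, and using $\eta'T\le d$ and $1\le d\alpha/\delta$, we obtain

$$\mathcal E_t\le16\eta'V\big(\alpha\eta'T+1+d\alpha+2d\gamma^t\big)\le\frac{48c_0}\delta(\alpha+\gamma^t).$$

The choice $c_0=10^{-7}\delta/48$ closes the induction.

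Since $\gamma^T\le d^{-2}$, we get $\mathbb E|\zeta_T-\langle z_0,e\rangle e|^2\le5\cdot10^{-7}\alpha$. By Markov's inequality, the first conclusion fails with conditional probability at most $0.005$. Also $\mathbb P(\max_t|\zeta_t|>d^2)\le8(T+1)/d^4$ and $\gamma^{-T}\le d^5$, which gives the second conclusion. □

*Proof of Theorem 4.1.* With probability $1-o(1)$, all inputs in the first $d^3$ mini-batches satisfy $\|x_i\|\le d$.

In each part, we bound $\rho_t$ when the current inputs satisfy this inequality and the iterate is below a stated threshold. Formally, we apply Lemma A.7 to an auxiliary process. From the first iteration at which one of these two conditions fails, it sets $\rho_t=0$ and freezes the intercept. The definition of $\xi_t$ is unchanged, so $\xi_t$ remains centered. The norm bound in the lemma then shows that, with the stated probability, the auxiliary process never departs from the algorithm.

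*(i)* Let $z=(w,\theta)$ and $\hat A=\frac1m\sum_i(y_i-b)x_i$. Since $\mathbb Ex=0$, the conditional mean of $\hat A$ is $A$. A step of SGD has the form of Lemma A.7, with $\eta$ the step size, $e=(u,v)/\sqrt2$, and

$$Hz=(A\theta,A^\top w),\qquad\xi=\big((\hat A-A)\theta,(\hat A-A)^\top w\big),\qquad\rho=-\frac1m\sum_i(w^\top x_i\theta)\,(x_i\theta,x_i^\top w).$$

Take the threshold $|z|\le d^{-3}$. Below it, $|\rho|\le d^2|z|^3\le d^{-4}|z|$. The new intercept is a convex combination of $b$ and the mean of $y_i-w^\top x_i\theta$, so $|b|\le2$ throughout.

For a unit vector $(a_1,a_2)$, we have $\langle\xi,(a_1,a_2)\rangle=\langle\hat A-A,U\rangle$ with $U=a_1\theta^\top+wa_2^\top$ and $\|U\|_F\le|z|$. Its variance is at most $\frac9m\mathbb E\langle x,U\rangle^2\le18|z|^2/m$.

We may thus take $V=18/m$ and $\eta=c_0m/(18d)$. The lemma gives $|z_t|\le d^7|z_0|=d^{-3}$ and $\sin\angle(\theta_T,v)\le\sqrt2/100$. Formula (1) concludes this part.

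*(ii)* Let $\tilde x_i,\tilde y_i$ be the data centered over the mini-batch, and let $\hat A=\frac1m\sum_i\tilde y_ix_i$. The optimal classifier is $w=(\lambda I+\Sigma)^{-1}\hat A\theta$, where $\Sigma=\frac1m\sum_i\tilde x_i\theta\theta^\top\tilde x_i^\top$. Differentiating at this optimum and using $\lambda w=\hat A\theta-\Sigma w$, we get

$$-\lambda\nabla f_S(\theta)=\hat A^\top\hat A\theta-\lambda\mu\theta+r,\qquad r=-\hat A^\top\Sigma w-\frac\lambda m\sum_i(w^\top\tilde x_i\theta)\,\tilde x_i^\top w.$$

When all $\|x_i\|\le d$, we have $\|\hat A\|\le d$, $\|\tilde x_i\|\le2d$ and $|w|\le d|\theta|/\lambda$. Hence $|r|\le8d^4|\theta|^3/\lambda$. Take the threshold $|\theta|\le\sqrt\lambda\,d^{-4}$, below which $|r|\le8d^{-4}|\theta|$.

Let $\bar y$ be the mean label and $\sigma^2=1-\bar y^2$. Then $\mathbb E\sigma^2=1-1/m$ and $\operatorname{Var}(\sigma^2)\le\mathbb E\bar y^4\le3/m^2$. In distribution, $\hat A=\sigma^2A+\sigma G/\sqrt m$ with $G$ independent of $\sigma$. Define

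$$\hat H=\hat A^\top\hat A-\frac{\sigma^2d}mI,\qquad\chi=1+c''\frac md(\sigma^2-\mathbb E\sigma^2).$$

For $c''\le1/2$ we have $\chi\in[1/2,2]$ and $\mathbb E\chi=1$. By the choices of $\mu$ and $\tau$, the update is

$$\theta_{t+1}=\chi_t\theta_t+(\tau/\lambda)(\hat H_t\theta_t+r_t).$$

For unit vectors $a,a'$,

$$a^\top\hat Ha'=\sigma^4\langle a,v\rangle\langle a',v\rangle+\frac{\sigma^3}{\sqrt m}\,u^\top G\big(\langle a,v\rangle a'+\langle a',v\rangle a\big)+\frac{\sigma^2}m\big(\langle Ga,Ga'\rangle-d\langle a,a'\rangle\big).$$

Given $\sigma$, the last two terms are centered and uncorrelated, with variances at most $4/m$ and $2d/m^2$. The ratio $\sigma^4/\chi$ is a $6$-Lipschitz function of $\sigma^2$, so its variance is at most $108/m^2$. Therefore

$$\mathbb E[\hat H/\chi]=\kappa\,vv^\top,\qquad\kappa=\mathbb E[\sigma^4/\chi]\in[1/8,2],\qquad\operatorname{Var}(a^\top\hat Ha'/\chi)\le Cd/m^2.$$

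The rescaled iterate $z_t=\theta_t/\prod_{i<t}\chi_i$ thus satisfies the recursion of Lemma A.7 with

$$H=vv^\top,\qquad\eta=\kappa c''m^2/d^2,\qquad\xi_t=\Big(\frac{\hat H_t}{\kappa\chi_t}-vv^\top\Big)z_t,\qquad|\rho_t|\le128d^{-4}|z_t|.$$

We may take $V=C_1d/m^2$ for a universal $C_1\ge1$ that does not depend on $c''$. Choose $c''=c_0/(2C_1)$. The lemma then applies, with $T\le C(d/m)^2\log d$.

The product $\prod_{i<t}\chi_i$ is a positive martingale of mean one, so it stays below $d$ with probability at least $1-1/d$. On this event and that of the lemma, $|\theta_t|\le d^8|\theta_0|=\sqrt\lambda\,d^{-4}$ and $\sin\angle(\theta_T,v)\le1/100$. Formula (1) concludes this part.

*Finite precision.* Divide the gradient with respect to $z$ by $|z|$ in (i), and divide $\nabla f_S(\theta)$ by $|\theta|/\lambda$ in (ii). These scales are known to the optimizer. Under the conditions above, the normalized coordinates lie in $[-2d^2,2d^2]$. Clip them to this interval and round them to multiples of $d^{-4}$, which takes $O(\log d)$ bits each.

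This adds at most $Cd^{-7/2}|z_t|$ to $|\rho_t|$, so Lemma A.7 still applies. In (i), rounding the gradient of the intercept to the same grid preserves $|b|\le2$. In (ii), the encoded gradient is a function of $f_S$, so the method is swap-invariant with $s=O(d\log d)$. □
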